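\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\begin{document}
\title{Obvious Manipulability of Scoring Rules\\ with Limited Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Obvious Manipulability with Limited Randomness}
\institute{}
\maketitle

\begin{abstract}
Aziz and Lam (2021) showed that a positional scoring rule can be obviously
manipulable under a fixed tie-break order, but not when every tied outcome has
a positive probability of winning. We ask how far the randomness in this result
can be reduced. There are $n\geq 3$ voters and $m>n$ outcomes, and the
tie-break may be tailored to the rule but sees only the set of tied outcomes.
We prove that $\lceil\log_2(m-n+1)\rceil$ random bits always suffice, and we
construct rules for which at most one of these bits can be saved. If the
tie-break draws a priority order from a list, then the length of list needed by
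the most demanding rule is, within a factor of three, a classical quantity from
order dimension: Dushnik's least size of an $(m-n+1)$-suitable set of
permutations of $m$ elements. This length equals the order dimension of the
complete graph $K_n$ when $m=n+2$, and so grows like $\log\log n$. It is
exactly $n$ when $m=2n$, and exactly $m-1$ when $m\geq 4n-1$. We also show
that, when the list is part of the input, detecting an obvious manipulation is
NP-complete for a family of rules whose coalitional manipulation problem is
solvable in polynomial time.

\keywords{Social choice \and obvious manipulation \and scoring rules \and
tie-breaking \and order dimension.}
\end{abstract}

\section{Introduction}

Every election needs a provision for ties. Some committees rank the candidates
in advance, for instance by seniority, and others draw lots. In both cases the
tie is resolved without a second look at the ballots, and the choice between
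the two methods is often regarded as a matter of convenience.

The choice does affect incentives. Since the Gibbard--Satterthwaite theorem
\cite{Gib,Sat} puts strategyproofness out of reach for reasonable deterministic
rules, it is natural to ask only for protection against manipulations that are
easy to recognize. Troyan and Morrill \cite{TM} call a manipulation
\emph{obvious} if it improves the best case or the worst case of an agent who
knows nothing about the other reports. A rule without such manipulations is
\emph{not obviously manipulable (NOM)}. Aziz and Lam \cite{AL} brought this
notion to voting. They found positional scoring rules that are obviously
manipulable under a fixed tie-break order. In the last theorem of their
appendix, they proved that every positional scoring rule becomes NOM once each
tied outcome has a positive probability of being chosen.

These two results lie at opposite ends of a scale. Suppose that a priority
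order is drawn from a public list after the vote. A fixed order is a list of
length one, whereas giving a chance to every member of every set of $m$ or
fewer outcomes takes a list of length $m$. One might hope that a single coin
toss, say between an order and its reverse, already removes all obvious
manipulations. In this paper, we show that it does not, and we measure how much
uncertainty about the tie-break is needed.

\paragraph{Contributions}
We consider $n\geq3$ voters, $m\geq3$ outcomes, and tie-breaks that see only
the set of tied outcomes and a random seed. Let $S(n,m)$ be the least number of
seed values with which every positional scoring rule can be made NOM. Let
$R(n,m)$ be the corresponding number when each seed must name a priority order.
The tie-break may be designed separately for each rule. The theorem of Aziz and
Lam gives $S(n,m)\leq R(n,m)\leq m$, and their examples show that $R(n,m)\geq2$
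for certain $n$ and $m$.

Our main contribution is to determine $S(n,m)$ within a factor of two and
$R(n,m)$ within a factor of three for all $n$ and $m$, with exact values in the
ranges shown in Table~\ref{tab}. The answer for $R$ involves Dushnik's number
$D(v,t)$. This is the least number of orders of $v$ elements such that, in
every set of at most $t$ elements, each member comes first in some order.

\begin{table}[ht]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
\textbf{Range} & \textbf{Seeds $S(n,m)$} & \textbf{Orders $R(n,m)$}\\
\midrule
$m\leq n$ & $1$ & $1$\\
$m=n+1$ & $2$ & $2$\\
$m=n+2$ & $3$ & $D(n,3)=\dim K_n$\\
$m=n+q$, fixed $q\geq2$, large $n$ & $q+1$ & $\Theta(\log\log n)$\\
$n<m<2n$ & $m-n+1$ & see last row\\
$m=2n$ & $n$ & $n$\\
$m\geq 2n+2\sqrt m$ & see last row & $D(m,m-2n+1)$\\
$m\geq 4n-1$ & see last row & $m-1$\\
\midrule
every $m>n$ & $m-n+1$, & $D(m,m-n+1)$,\\
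 & up to a factor $2$ & up to a factor $3$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Randomness needed to make the most demanding scoring rule NOM, for
$n\geq 3$ and tie-breaks that see only the tied set.}\label{tab}
\end{table}

The lower bounds come from explicit rules with at most five distinct scores,
for which we characterize all tie-breaks that give NOM. For example, with three
voters the rule
\[(7,6,6,6,5,5,5,5,5,1,0)\]
is NOM if and only if every member of every six-way tie can win the tie-break.
As a result, it is obviously manipulable under every lottery over nine or fewer
priority orders. The same family shows that obvious manipulations can be
NP-hard to detect under a lottery over orders, even though coalitional
manipulation is easy. The restriction to tie-breaks that ignore the ballots is
essential for the lower bounds, as Proposition~\ref{prop:plur} shows.

\section{Related Work}

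The closest work is that of Aziz and Lam \cite{AL}. Our rules generalize their
example $(6,5,4,0)$, in which a voter rearranges the top of her ballot to decide
which outcome can tie with her last choice. Later work on voting has
characterized the tops-only rules that are NOM \cite{AB}, extended the notion
to groups \cite{ABF}, and strengthened its worst case condition \cite{Ike}.
Outside voting, Troyan \cite{Tro} proved that rank-minimizing assignment
mechanisms are NOM under a similar assumption of full support. We are not aware
of earlier bounds on the amount of randomness that NOM requires of a scoring
rule, beyond those that follow from \cite{AL}.

Tie-breaking is known to matter for other notions of manipulation. Obraztsova,
Elkind and Hazon \cite{OEH} studied its effect on computational complexity.
Holliday and Pacuit \cite{HP} observed that uncertainty about the tie-break
order can be a barrier to manipulation. In both papers the manipulator knows
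the other ballots.

Suitable sets of permutations were introduced by Dushnik \cite{Dus}, who
determined $D(v,t)$ when $t$ is at least about $2\sqrt v$. Spencer \cite{Spe}
treated fixed $t$. The number $D(v,3)$ is the order dimension of the complete
graph $K_v$, which was determined by Ho\c{s}ten and Morris \cite{HM}. See Chan
and Jedwab \cite{CJ} for further results. We prove nothing new about $D$
itself.

\section{Preliminaries}

There are $n\geq3$ voters and a set $O$ of $m\geq3$ outcomes. Preferences and
ballots are linear orders on $O$. A \emph{positional scoring rule} is given by
a vector $(s_1,\dots,s_m)$ with $s_1\geq\dots\geq s_m$ and $s_1>s_m$. It is
\emph{strict} if its entries are distinct. We work with the \emph{penalties}
$\ell_p=s_1-s_p$, so that $0=\ell_1\leq\dots\leq\ell_m$ and $\ell_m>0$. Each
ballot gives penalty $\ell_p$ to the outcome in position $p$. The \emph{total}
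of an outcome is the sum of its penalties, and the \emph{winners} are the
outcomes of least total.

\begin{definition}\label{def:tb}
A \emph{tie-break with $r$ seeds} is a list of functions $c_1,\dots,c_r$, each
of which assigns to every nonempty $T\subseteq O$ a member of $T$. After the
vote, a seed $h$ is drawn, each seed having positive probability. If $T$ is the
set of winners, then $c_h(T)$ is elected. We write
$\tau(T)=\{c_1(T),\dots,c_r(T)\}$. The tie-break is a \emph{priority lottery
with $r$ orders} if each $c_h$ selects the first member of $T$ in some linear
order on $O$.
\end{definition}

A procedure that sees only $T$ and tosses at most $\beta$ fair coins is a
tie-break with $2^\beta$ seeds. Conversely, $r$ seeds can be implemented with
$\lceil\log_2r\rceil$ coins.

An outcome is an \emph{option} of a voter's ballot if it is elected for some
ballots of the other voters and some seed. As in \cite{AL}, a voter compares
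realized outcomes and does not take expectations.

\begin{definition}
A ballot is an \emph{obvious manipulation} for a voter if she strictly prefers
its best option to the best option of her truthful ballot, or its worst option
to the worst option of her truthful ballot. A rule is \emph{NOM} under a
tie-break if no voter, with any preference, has an obvious manipulation.
\end{definition}

Such a ballot is automatically profitable for some seed and some ballots of the
others: take those that produce its best option in the first case, and those
that produce the truthful worst option in the second.

\begin{definition}
$S(n,m)$ is the least $r$ such that every positional scoring rule with $n$
voters and $m$ outcomes is NOM under some tie-break with at most $r$ seeds.
$R(n,m)$ is defined in the same way with priority lotteries.
\end{definition}

\begin{definition}
A nonempty list of linear orders on a set of $v$ elements is
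\emph{$t$-suitable} if, for every subset $T$ with $|T|\leq t$ and every
$x\in T$, some order places $x$ first among $T$. The least length of such a
list is $D(v,t)$.
\end{definition}

The function $D$ is nondecreasing in both arguments and satisfies
$\min\{v,t\}\leq D(v,t)\leq v$. We have $D(v,t)=1$ for $t\leq1$, and $D(v,2)=2$
for $v\geq2$. For fixed $t\geq3$, it is known that
$D(v,t)=\Theta(\log\log v)$ \cite{Spe}. We also use two known facts whose short
proofs are recalled in the appendix. The second is due to Dushnik \cite{Dus}.

\begin{lemma}\label{lem:D}
Let $c$ and $j\leq v$ be positive integers.
\begin{enumerate}
\item[(a)] $D(cv,t)\leq c\,D(v,t)$.
\item[(b)] If $t\geq\lfloor v/j\rfloor+j-1$, then $D(v,t)\geq v-j+1$.
\end{enumerate}
\end{lemma}

Any proof that is omitted from the main text appears in the appendix.

\section{Sufficient Randomness for not being Obviously Manipulable}

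In this section, we find the ties on which NOM depends and use them to obtain
upper bounds for all positional scoring rules.

Fix a voter $i$ and her ballot. The \emph{own penalty} of an outcome is the
penalty that it receives from this ballot. A set is \emph{attainable} if it is
the set of winners for some ballots of the other voters. Let $\lambda$ be the
largest own penalty of any member of an attainable set. By symmetry, $\lambda$
depends on neither the voter nor her ballot. An outcome is \emph{critical} if
its own penalty is $\lambda$. An \emph{$x$-profile} is a choice of the other
ballots in which they all rank $x$ first and $x$ is a winner. If $x$ is
critical, its total in an $x$-profile is $\lambda$.

\begin{lemma}\label{lem:basic}
The following hold for every ballot of voter $i$.
\begin{enumerate}
\item[(a)] A permutation of $O$ that preserves own penalties maps attainable
sets to attainable sets. In particular, every critical outcome lies in an
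attainable set.
\item[(b)] If $T$ is attainable and $x\in T$, then there is an $x$-profile
whose winners all lie in $T$.
\item[(c)] If $y$ has own penalty less than $\lambda$, then $\{y\}$ is
attainable.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply the permutation to the other voters' ballots. For (b), move $x$
to the top of each of their ballots. The total of $x$ does not increase, and no
other total decreases. For (c), take a critical $x$ and an $x$-profile, in
which all totals are at least $\lambda$. Exchange $x$ and $y$ on the other
voters' ballots. The total of $y$ is now less than $\lambda$, the total of $x$
is at least $\lambda$, and the remaining totals are unchanged. \qed
\end{proof}

Thus an outcome with own penalty below $\lambda$ is always an option, and one
with own penalty above $\lambda$ never is. Tie-breaking matters only for the
critical outcomes.

\begin{lemma}\label{lem:suff}
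Consider any method of choosing among the winners. Suppose that there is a set
$A\subseteq O$ such that, for every voter and ballot, a critical outcome is an
option exactly when it belongs to $A$. If $A=O$ or $\lambda=\ell_m$, then the
rule is NOM.
\end{lemma}
\begin{proof}
If $A=O$, the options are the outcomes with own penalty at most $\lambda$. If
$\lambda=\ell_m$, they are the members of $A$ together with the outcomes of own
penalty less than $\ell_m$. In both cases the options consist of a fixed set,
possibly empty, and the first $p$ outcomes on the ballot, for a fixed $p\geq1$.
The truthful ballot therefore has the voter's favourite as an option. It also
optimizes her worst option, because the worst of any $p$ outcomes is no better
than her $p$th choice. \qed
\end{proof}

Two consequences delimit our question. Randomness is unnecessary if there are
enough voters, or if the ballots may be consulted again.

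\begin{proposition}\label{prop:many}
If $m\leq n$, every positional scoring rule is NOM under every tie-break. Hence
$S(n,m)=R(n,m)=1$.
\end{proposition}

\begin{proposition}\label{prop:plur}
Suppose that, in place of a tie-break in the sense of Definition~\ref{def:tb},
we elect a winner with the most first places among the winners. Then every
positional scoring rule is NOM.
\end{proposition}
\begin{proof}
Every critical $x$ has an $x$-profile. In it, $x$ has at least $n-1\geq2$ first
places and any other outcome has at most one, so $x$ is elected. Apply
Lemma~\ref{lem:suff} with $A=O$. \qed
\end{proof}

From now on $m>n$, and tie-breaks are as in Definition~\ref{def:tb}. We first
consider rules under which a voter's last choice can never be a winner.

\begin{lemma}\label{lem:low}
Suppose that $\lambda<\ell_m$, and let $x$ be critical.
\begin{enumerate}
\item[(a)] There is a set $Q\subseteq O\setminus\{x\}$ with
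$|Q|\leq\max\{0,m-2n\}$ and the following property. For every
$Y\subseteq O\setminus(Q\cup\{x\})$ with $|Y|\leq n-1$, some attainable set
contains $x$ and is disjoint from $Y$.
\item[(b)] Some attainable set of size at most $m-n$ contains $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(a), we may assume that $x$ is the lowest critical
outcome on $i$'s ballot. It is not last, so $\ell_{m-1}\geq\lambda$. Let $E$
consist of the outcomes other than $x$ in the last two positions of this
ballot. They have own penalty greater than $\lambda$ and are never winners. Put
$C_0=O\setminus(E\cup\{x\})$, so that $|C_0|\leq m-2$.

Call the last two positions on the other voters' ballots \emph{slots}. There
are $2n-2$ slots. An outcome in a slot has total at least $\lambda$, and an
outcome in one of the $n-1$ last positions has total greater than $\lambda$.

\smallskip\noindent\textbf{Case 1 ($|C_0|\leq2n-2$):}
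Take $Q=\emptyset$. Let the other voters rank $x$ first. Place the members of
$C_0$ in distinct slots, using last positions for $Y\cap C_0$, and complete the
ballots arbitrarily. Then $x$ is a winner and no member of $Y$ is.

\smallskip\noindent\textbf{Case 2 ($|C_0|>2n-2$):}
Choose an $x$-profile in which as many members of $C_0$ as possible hold a
slot. Some $y\in C_0$ holds none. Suppose that a slot is held by an outcome $z$
that belongs to $E$ or holds a second slot. After exchanging $y$ and $z$ on
that ballot, both have total at least $\lambda$. We still have an $x$-profile,
which contradicts our choice. Hence the slots are held by a set
$C\subseteq C_0$ of $2n-2$ distinct outcomes.

Put $Q=C_0\setminus C$, so that $|Q|\leq m-2n$. Given $Y\subseteq C\cup E$ with
$|Y|\leq n-1$, apply a permutation of $C$ to the other voters' ballots so that
all members of $Y\cap C$ hold last positions. Totals outside $C$ are unchanged,
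and every member of $C$ still holds a slot. Again $x$ is a winner and no member
of $Y$ is.

\smallskip
For (b), let $z$ be last on $i$'s ballot. At least $\min\{m-2,2n-2\}\geq n-1$
outcomes lie outside $Q\cup\{x,z\}$. Let $Y$ consist of $n-1$ of them. The set
given by (a) avoids the $n$ outcomes in $Y\cup\{z\}$. \qed
\end{proof}

When $\lambda=\ell_m$, the smallest tie containing a critical outcome can have
more than $m-n+1$ members. We deal with large ties by reserving a set of
outcomes that always lose them. Let $\mu$ denote the least size of an
attainable set containing a critical outcome. It does not depend on the ballot,
and by Lemma~\ref{lem:basic}(a) every critical outcome lies in an attainable
set of size $\mu$.

\begin{lemma}\label{lem:high}
Suppose that $\lambda=\ell_m$. Let $Z$ be any set of $\mu-1$ outcomes, and let
$A=O\setminus Z$. Under any ballot, every critical $x\in A$ lies in an
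attainable set $T$ with $|T\cap A|\leq\min\{\mu,m-n+1\}$.
\end{lemma}
\begin{proof}
Put $q=m-n$. If $\mu\leq q+1$, any attainable set of size $\mu$ containing $x$
will do. Assume that $\mu>q+1$.

We first show that $\ell_{n-1}=0$. Let $z$ be last on $i$'s ballot, so that $z$
is critical. Choose a $z$-profile in which the other voters rank as many
distinct outcomes last as possible. Since $m>n$, some $y\neq z$ is ranked last
by none of them. If two of them ranked the same outcome last, we could exchange
it with $y$ on one of the two ballots and keep both totals at least $\lambda$.
Hence their last positions hold distinct outcomes $y_1,\dots,y_{n-1}$. Let $Q$
consist of the $q$ outcomes different from these and from $z$.

Rearrange the ballot that ends with $y_h$ as follows, with indices modulo
$n-1$. Keep $z$ first and $y_h$ last. Put $Q$ in positions $n,\dots,m-1$,
preserving its relative order. Put $y_{h+1}$ in position $n-1$, and the other
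$y$'s in the remaining positions. No member of $Q$ moves up, and each $y_h$ now
has total at least $\ell_m+\ell_{n-1}$. So $z$ is still a winner. If
$\ell_{n-1}>0$, all winners lie in $Q\cup\{z\}$, contradicting $\mu>q+1$.

It follows that the set $P$ of outcomes with positive own penalty has at most
$q+1$ members, one of which is $x$. Put $F=O\setminus P$, and take an
attainable set $T\ni x$ of size $\mu$. By Lemma~\ref{lem:basic}(a), we may
replace $T\cap F$ by any subset of $F$ of the same size. We may therefore
assume that $T\cap F\subseteq Z$ or $Z\cap F\subseteq T$. In the first case
$T\cap A\subseteq P$. In the second case $Z\setminus T\subseteq P\setminus\{x\}$,
and so
\[|T\cap A|=\mu-|T\cap Z|=1+|Z\setminus T|\leq q+1.\]
In both cases $|T\cap A|\leq q+1$, as required. \qed
\end{proof}

\begin{lemma}\label{lem:orders}
If $\lambda=\ell_m$, the rule is NOM under a priority lottery with
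\[D\bigl(m-\mu+1,\ \min\{\mu,m-n+1\}\bigr)\leq m-\mu+1\]
orders.
\end{lemma}
\begin{proof}
Take $A$ and $Z$ as in Lemma~\ref{lem:high}. Choose a shortest
$\min\{\mu,m-n+1\}$-suitable list on $A$, and append $Z$ to the end of each
order. By Lemma~\ref{lem:high}, every critical member of $A$ is an option. An
attainable set containing a critical outcome has more than $|Z|$ members and so
meets $A$. Hence no critical member of $Z$ is an option. Apply
Lemma~\ref{lem:suff}. \qed
\end{proof}

Together, these lemmas bound the randomness needed by any scoring rule.

\begin{theorem}\label{thm:upper}
For $m>n\geq3$,
\[S(n,m)\leq m-n+1,\qquad R(n,m)\leq\max\{D(n,m-n+1),\,D(m,m-n)\}.\]
\end{theorem}
\begin{proof}
We begin with $R$. If $\lambda<\ell_m$, an $(m-n)$-suitable list on $O$ makes
every critical outcome an option by Lemma~\ref{lem:low}(b), and
Lemma~\ref{lem:suff} applies. If $\lambda=\ell_m$, the number of orders in
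Lemma~\ref{lem:orders} is at most $D(m,m-n)$ when $\mu\leq m-n$, and at most
$D(n,m-n+1)$ otherwise.

For $S$, let $A=O$ if $\lambda<\ell_m$, and otherwise take $A$ from
Lemma~\ref{lem:high}. Fix an order on $O$. For $h=1,\dots,m-n+1$, let $c_h(T)$
be the $h$th member of $T\cap A$, or its last member if it has fewer than $h$.
If $T\cap A$ is empty, choose any member of $T$. By Lemmas~\ref{lem:low}(b)
and~\ref{lem:high}, every critical member of $A$ is an option. No other
critical outcome is an option, because each attainable set containing it meets
$A$. Apply Lemma~\ref{lem:suff}. \qed
\end{proof}

\section{Scoring Rules that Require Randomness}

In this section, we construct rules that match Theorem~\ref{thm:upper} up to a
constant factor, and then determine $R(n,m)$ exactly in several ranges. The
idea is to let a voter choose the one set of outcomes with which her critical
outcome can tie.

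\begin{definition}
Let $m=bn+q$ with integers $b,q\geq1$. The rule $f_{b,q}$ has the penalty
vector
\[\bigl(0,\ \underbrace{1,\dots,1}_{b(n-1)-1},\ \underbrace{2,\dots,2}_{q},\
2n,\ \underbrace{2n+1,\dots,2n+1}_{b-1}\bigr).\]
\end{definition}

For $n=3$, the rule $f_{1,1}$ is the example $(6,5,4,0)$ of \cite{AL}, and
$f_{2,5}$ is the rule displayed in the introduction.

\begin{lemma}\label{lem:rigid}
Fix a ballot under $f_{b,q}$. Let $x$ be the outcome in position $m-b+1$, and
let $Q$ be the set of $q$ outcomes directly above it. Then $x$ is the only
critical outcome, and $Q\cup\{x\}$ is the only attainable set containing $x$.
Consequently, the options are the first $m-b$ outcomes, together with $x$ if
$x\in\tau(Q\cup\{x\})$.
\end{lemma}
\begin{proof}
In any profile, call an outcome \emph{covered} if some voter ranks it in the
last $b$ positions. At least $m-bn=q$ outcomes are uncovered. An uncovered
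outcome has total at most $2n$, with equality only if every voter gives it
penalty $2$. In particular, $\lambda\leq2n$.

Suppose that $x$ is a winner. Then its total is exactly $2n$, so all other
voters rank it first. Every uncovered outcome also has total $2n$, and hence
lies in $Q$. Thus $Q$ is exactly the set of uncovered outcomes, and all its
members are winners. A covered $y\neq x$ receives at least $2n$ from one voter.
Since $n\geq3$, some further voter ranks $x$ first and so gives $y$ a positive
penalty. Therefore $y$ is not a winner, and the set of winners is $Q\cup\{x\}$.

To see that $x$ can be a winner, split the $b(n-1)$ outcomes above $Q$ into
$n-1$ groups of size $b$. Each other voter ranks $x$ first, gives penalty $2$
to the members of $Q$, and puts a different group in the last $b$ positions.
The members of $Q\cup\{x\}$ have total $2n$, and all other outcomes are
covered. Hence $\lambda=2n$. The description of the options follows from
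Lemma~\ref{lem:basic}(c). \qed
\end{proof}

\subsection{Characterizing the Tie-Breaks}

For $b\geq2$, the sufficient condition of Aziz and Lam turns out to be
necessary on all ties of size $q+1$.

\begin{theorem}\label{thm:char}
Let $n\geq3$ and $m=bn+q$ with $b,q\geq1$, and fix a tie-break.
\begin{enumerate}
\item[(a)] For $b\geq2$, the rule $f_{b,q}$ is NOM if and only if $\tau(T)=T$
for every set $T$ of size $q+1$.
\item[(b)] The rule $f_{1,q}$ is NOM if and only if there is a set
$A\subseteq O$ such that $\tau(T)=T\cap A$ for every set $T$ of size $q+1$. Any
such $A$ has at least $n$ members.
\end{enumerate}
\end{theorem}
\begin{proof}
Both conditions are sufficient by Lemmas~\ref{lem:suff} and~\ref{lem:rigid},
noting that $\lambda=\ell_m$ when $b=1$.

Suppose now that the rule is NOM. For $|Q|=q$ and $x\notin Q$, put $g(x,Q)=1$
if $x\in\tau(Q\cup\{x\})$, and $g(x,Q)=0$ otherwise. We claim that
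\begin{equation}\label{eq:g}
\begin{gathered}
g(x,Q)=g(x',Q')\quad\text{whenever some set $X$ of size $b$}\\
\text{contains $x$ and $x'$ and is disjoint from $Q\cup Q'$.}
\end{gathered}
\end{equation}
Indeed, there are two ballots with $X$ in the last $b$ positions that give the
pairs $(x,Q)$ and $(x',Q')$ in Lemma~\ref{lem:rigid}. Suppose that $g(x,Q)=1$
and $g(x',Q')=0$. A voter whose true preference is the first ballot has worst
option $x$. The options of the second ballot are the members of $O\setminus X$,
all of which she prefers to $x$. This would be an obvious manipulation, so
\eqref{eq:g} holds.

Since $m-q-1\geq b$, it follows from \eqref{eq:g} that $g(x,Q)=g(x,Q')$ when
$Q'$ arises from $Q$ by replacing one element. Any two $q$-element subsets of
$O\setminus\{x\}$ are connected by such replacements, so $g(x,Q)$ depends only
on $x$. Let $A$ be the set of outcomes for which it equals $1$. Then
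$\tau(T)=T\cap A$ whenever $|T|=q+1$. As $\tau(T)$ is never empty, at most $q$
outcomes lie outside $A$, and so $|A|\geq bn$. This proves (b).

If $b\geq2$, any two outcomes $x$ and $x'$ lie in a common set $X$ of size $b$,
and there is a set $Q$ of size $q$ disjoint from $X$. By \eqref{eq:g}, either
both outcomes belong to $A$ or neither does. Since $A$ is nonempty, $A=O$. \qed
\end{proof}

The repeated scores in $f_{b,q}$ can often be avoided.

\begin{proposition}\label{prop:strict}
If $n$ is even or $q$ is odd, there is a strict scoring rule for which
Lemma~\ref{lem:rigid} and Theorem~\ref{thm:char} hold in place of $f_{b,q}$.
\end{proposition}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For $m>n\geq3$,
\begin{align*}
S(n,m)&\geq\max\{\min\{n,m-n+1\},\ m-2n+1\},\\
R(n,m)&\geq\max\{D(n,m-n+1),\ D(m,m-2n+1)\}.
\end{align*}
\end{theorem}
\begin{proof}
Suppose that $f_{1,m-n}$ is NOM, and take $A$ from Theorem~\ref{thm:char}(b).
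Some set $T$ of size $m-n+1$ contains at least $\min\{n,m-n+1\}$ members of
$A$, and each of them needs its own seed. If the tie-break is a priority
lottery, consider $x\in T'\subseteq A$ with $|T'|\leq m-n+1$, and extend $T'$
to a set $T\subseteq O$ of size $m-n+1$. Some order places $x$ first among $T$,
and hence among $T'$. So the orders are $(m-n+1)$-suitable on $A$, and there
are at least $D(n,m-n+1)$ of them.

The second terms are trivial unless $m>2n$. In that case, apply
Theorem~\ref{thm:char}(a) to $f_{2,m-2n}$. There must be at least $m-2n+1$
seeds, and the orders of a priority lottery must be $(m-2n+1)$-suitable on
$O$. \qed
\end{proof}

Combining this with Theorem~\ref{thm:upper} gives our main estimate.

\begin{theorem}\label{thm:main}
For all $m>n\geq3$,
\begin{align*}
\tfrac12(m-n+1)&\leq S(n,m)\leq m-n+1,\\
\tfrac13D(m,m-n+1)&\leq R(n,m)\leq D(m,m-n+1).
\end{align*}
Moreover, $S(n,m)=m-n+1$ if $m<2n$.
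\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and the monotonicity of
$D$. If $m<2n$, Theorem~\ref{thm:lower} gives $S(n,m)\geq m-n+1$. Otherwise it
gives $S(n,m)\geq\max\{n,m-2n+1\}\geq\frac12(m-n+1)$. If $m\leq3n$, then
Lemma~\ref{lem:D}(a) gives
\[D(m,m-n+1)\leq3D(n,m-n+1)\leq3R(n,m).\]
If $m>3n$, then $R(n,m)\geq m-2n+1>m/3\geq\frac13D(m,m-n+1)$. \qed
\end{proof}

\begin{corollary}
For $m>n\geq3$, the number of random bits needed by the most demanding scoring
rule is $\lceil\log_2(m-n+1)\rceil$ or one less.
\end{corollary}

When $m-n\leq2$, the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower}
coincide. For larger fixed $m-n$, we can apply Spencer's estimate.

\begin{corollary}
For $n\geq3$, we have $R(n,n+1)=2$ and $R(n,n+2)=D(n,3)$. For every fixed
$q\geq2$, we have $R(n,n+q)=\Theta(\log\log n)$ as $n\to\infty$.
\end{corollary}

By the values in \cite{HM}, $R(n,n+2)$ equals $3$ for $n\leq4$, equals $4$ for
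$5\leq n\leq12$, equals $5$ for $13\leq n\leq81$, and equals $6$ for
$82\leq n\leq2646$. So with two more outcomes than voters, three seeds always
suffice, but no fixed number of priority orders does.

\subsection{Exact Bounds with Many Outcomes}

We next show that $f_{2,m-2n}$ needs as many orders as any scoring rule once
$m$ is slightly larger than $2n$. The list in the proof is Dushnik's
construction \cite{Dus}; see also \cite[Proposition~6]{CJ}. We use the
additional fact that its suitability is witnessed within the first three
positions of each order.

\begin{theorem}\label{thm:exact}
Let $n\geq3$, and let $u$ be a positive integer with $u^2\leq m$ and
\[\left\lfloor\frac m{u+1}\right\rfloor+u-1\ \leq\ m-2n\ \leq\
\left\lfloor\frac mu\right\rfloor+u-3.\]
Then $R(n,m)=D(m,m-2n+1)=m-u$.
\end{theorem}
\begin{proof}
Put $q=m-2n$, and note that $q\geq u$. Theorem~\ref{thm:lower} and
Lemma~\ref{lem:D}(b) with $j=u+1$ give $R(n,m)\geq D(m,q+1)\geq m-u$. It
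remains to show that $m-u$ orders suffice for every rule.

Choose a set $V$ of $u$ outcomes, and form one order beginning with each of the
other $m-u$ outcomes. Put each member of $V$ second in at least
$\lfloor m/u\rfloor-1$ orders. This number is at least $u-1$, so we can also
arrange that, for all distinct $x,y\in V$, some order has $y$ second and $x$
third. Complete the orders arbitrarily. The list has the following property.
\begin{quote}
$(*)$ For every $x\in O$ and $Q\subseteq O\setminus\{x\}$ with $|Q|\leq q$,
there is an order in which $x$ has at most two predecessors, none of them in
$Q$.
\end{quote}
This is immediate for $x\notin V$. For $x\in V$, the sets of predecessors of
$x$ include $\lfloor m/u\rfloor-1$ singletons and $u-1$ pairs that are pairwise
disjoint. These are at least $q+1$ sets, so $Q$ misses one of them.

\smallskip\noindent\textbf{Case 1 ($\lambda<\ell_m$):}
Given a critical $x$, take $Q$ from Lemma~\ref{lem:low}(a) and an order from
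$(*)$. The set $Y$ of predecessors of $x$ has size at most $2\leq n-1$ and is
disjoint from $Q$. Some attainable set therefore contains $x$ and avoids $Y$,
and the order selects $x$ from it. The rule is NOM by Lemma~\ref{lem:suff}.

\smallskip\noindent\textbf{Case 2 ($\lambda=\ell_m$):}
By $(*)$, the list is $(q+1)$-suitable. If $\mu\leq q+1$, it makes every
critical outcome an option, and Lemma~\ref{lem:suff} applies. If $\mu>q+1$, we
use the lottery of Lemma~\ref{lem:orders} instead, which has at most
$m-\mu+1<m-q\leq m-u$ orders. \qed
\end{proof}

\begin{corollary}\label{cor:exact}
Let $n\geq3$. If $m\geq2n+2\sqrt m$, then $R(n,m)=D(m,m-2n+1)>m-\sqrt m$. If
$m\geq4n-1$, then $R(n,m)=m-1$.
\end{corollary}

For $m\geq4n-1$, then, the $m$ orders supplied by the theorem of Aziz and Lam
can be reduced by exactly one. Our last exact value shows that the requirement
rises steeply near $m=2n$. It goes from $m/2$ to more than $m-\sqrt m$ while
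only $O(\sqrt n)$ outcomes are added.

\begin{theorem}\label{thm:2n}
For $n\geq3$, we have $S(n,2n)=R(n,2n)=n$.
\end{theorem}

\section{Computing Obvious Manipulations under Priority Lotteries}

For scoring rules with a fixed tie-break order, Aziz and Lam \cite{AL} approach
the computation of obvious manipulations through a reduction to
\textsc{Constructive Coalitional Unweighted Manipulation (CCUM)}. We show that,
unless $\mathrm{P}=\mathrm{NP}$, an efficient algorithm for \textsc{CCUM} does
not yield one for obvious manipulations under priority lotteries. In both
problems below, the input includes the scoring vector and the list of orders.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textsc{Lottery-OM}: Given the number of voters and one voter's preference,
does she have an obvious manipulation?

\smallskip
\textsc{Lottery-CCUM}: Given some ballots, a set of voters who have yet to vote
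and an outcome $o$, can these voters vote so that $o$ is elected under at least
one order on the list?}}
\end{center}

The next lemma adapts the result of Hemaspaandra and Schnoor \cite{HS} that
manipulation is easy when the number of distinct scores is bounded.

\begin{lemma}\label{lem:ccum}
\textsc{Lottery-CCUM} is solvable in polynomial time for scoring vectors with
at most five distinct entries, and in particular for the rules $f_{b,q}$.
\end{lemma}

\begin{theorem}
\textsc{Lottery-OM} is NP-complete for the rules $f_{b,q}$ with three voters,
where $b$ and $q$ are part of the input.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:rigid} gives the options of any ballot in polynomial time, so
the problem is in NP. We reduce from \textsc{Hitting Set}. An instance consists
of nonempty sets $E_1,\dots,E_r\subseteq U$ and an integer $q$ with
$1\leq q\leq|U|$. It is NP-complete to decide whether some set of at most $q$
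elements meets every $E_h$ \cite{GJ}.

Put $b=\max\{2,|U|\}$. Let $O$ be the disjoint union of $U$, a set $F$ of
$2b+q-|U|\geq q$ outcomes, and a set $X$ of $b$ outcomes. Then $m=3b+q$. The
$h$th order lists $E_h$, then $X$, and then all other outcomes. The voter
prefers $U$ to $F$ and $F$ to $X$, with any fixed ranking inside each set.

Consider a ballot with $X$ in its last $b$ positions, and let $x$ and $Q$ be as
in Lemma~\ref{lem:rigid}. Then $x$ is an option exactly when $Q$ is disjoint
from some $E_h$. On the truthful ballot $Q\subseteq F$, so the voter's worst
option is her favourite member of $X$. Her best option is her first choice. A
ballot is thus an obvious manipulation exactly when it has no option in $X$.
This happens exactly when $X$ fills its last $b$ positions and its set $Q$
meets every $E_h$. Since a hitting set can be padded to size $q$ with members
of $F$, such a ballot exists if and only if there is a hitting set of size at
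most $q$. \qed
\end{proof}

\section{Conclusion}

We have measured the randomness that removes obvious manipulations from
positional scoring rules when the tie-break sees only the tied set. For
$m>n\geq3$, the number of bits needed by the most demanding rule is determined
up to one by the excess of outcomes over voters. When ties must be resolved by
a priority order, the number of orders is governed by suitable sets of
permutations, and for $m\geq4n-1$ only one order can be saved relative to full
support.

We have not determined $S(n,m)$ exactly for $m>2n$. Nor do we have an exact
formula for $R(n,m)$ throughout the range $n+3\leq m<2n+2\sqrt m$.
Theorem~\ref{thm:main} leaves gaps of a factor of at most two and three there.
It would also be interesting to study the same question for voters who evaluate
the tie-breaking lottery by expected utility.

\section*{Appendix}

\paragraph{Proof of Lemma~\ref{lem:D}}
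\begin{proof}
For (a), start with a $t$-suitable list on $v$ elements, and replace each
element by a consecutive block of $c$ copies. Replace each order by $c$ orders,
the $h$th of which puts the $h$th copy first within every block. A set of at
most $t$ copies meets at most $t$ blocks, so the new list is $t$-suitable.

For (b), consider a list of $r\leq v-j$ orders. There is a set $V$ of $j$
elements none of which begins an order. Some $x\in V$ comes first among $V$ in
at most $\lfloor r/j\rfloor\leq\lfloor v/j\rfloor-1$ orders. Add the initial
elements of these orders to $V$. The resulting set has at most $t$ members, and
$x$ never comes first among them. So the list is not $t$-suitable. \qed
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:many}}
\begin{proof}
Fix $i$'s ballot and any outcome $x$, and call the remaining outcomes
$y_1,\dots,y_{m-1}$. Let all other voters rank $x$ first. For
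$h=1,\dots,m-1$, let the $h$th of them rank $y_h$ last and $y_{h+1}$ second to
last, with indices modulo $m-1$. The total of $x$ is at most $\ell_m$, and
every other total is at least $\ell_m+\ell_{m-1}$. So $x$ is a winner, and
$\lambda=\ell_m$.

If $\ell_{m-1}>0$, then $x$ is the only winner, and Lemma~\ref{lem:suff}
applies with $A=O$. If $\ell_{m-1}=0$, the only critical outcome is the last
one on the ballot, and it determines all own penalties. Lemma~\ref{lem:suff}
then applies with $A$ equal to the set of outcomes that are options when ranked
last. \qed
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:strict}}
\begin{proof}
Give the first $b(n-1)$ positions strictly increasing penalties in $[0,1]$,
starting at $0$. Give the next $q$ positions, which we call the \emph{middle},
the penalties $2+\frac1q\bigl(a-\frac{q-1}2\bigr)$ for $a=0,\dots,q-1$. Give
the last $b$ positions the penalties $2n,\dots,2n+b-1$. This rule is strict. It
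suffices to prove Lemma~\ref{lem:rigid} for it, as the proof of
Theorem~\ref{thm:char} then applies unchanged.

Any $q$ uncovered outcomes together receive at most $2q$ from each voter, with
equality only if they fill the middle. Hence some outcome has total at most
$2n$, and $\lambda\leq2n$. If $x$ is a winner, its total is $2n$, and any $q$
uncovered outcomes must fill the middle of every ballot and have total $2n$
each. So the uncovered outcomes are exactly the members of $Q$, and they are
winners. Covered outcomes other than $x$ are excluded as before.

The construction in Lemma~\ref{lem:rigid} makes $x$ a winner provided that the
$n$ ballots order $Q$ so that each member has total $2n$. For even $n$, use
pairs of mutually reversed orders. For odd $n$ and $q=2h+1$, use such pairs and
one triple. In the triple, the member numbered $a\in\{0,\dots,2h\}$ receives
the middle positions
\[(a,\ a+h,\ 2h-2a)\ \text{ if }a\leq h,\qquad
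(a,\ a-h-1,\ 4h+1-2a)\ \text{ if }a>h.\]
Each coordinate runs through $0,\dots,2h$, and each triple sums to $3h$, so
each member receives penalty $6$ from these three ballots. In both cases we can
number $Q$ so that the first order is that of voter $i$. \qed
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:exact}}
\begin{proof}
Put $q=m-2n$ and $\varphi(v)=\lfloor m/v\rfloor+v-2$. The displayed hypothesis
of Theorem~\ref{thm:exact} says that $\varphi(u+1)\leq q<\varphi(u)$. We have
$\varphi(1)=m-1>q$. If $q\geq2\sqrt m$, then
$\varphi(\lceil\sqrt m\rceil)\leq q$. Let $u+1$ be the least positive integer
at which $\varphi$ is at most $q$. Then $1\leq u<\sqrt m$, and the theorem
applies. For $u=1$, the hypothesis reduces to $\lfloor m/2\rfloor\leq m-2n$,
which is equivalent to $m\geq4n-1$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:2n}}
\begin{proof}
Theorem~\ref{thm:lower} gives $R(n,2n)\geq S(n,2n)\geq n$. For the upper bound,
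take $n$ orders such that each of the $2n$ outcomes is first or second in one
of them. By Lemma~\ref{lem:suff}, this lottery makes a rule NOM if the rule has
the following property.
\begin{quote}
$(\dagger)$ For every critical $x$ and every $y\neq x$, some attainable set
contains $x$ but not $y$.
\end{quote}
If $\lambda<\ell_m$, then $(\dagger)$ follows from Lemma~\ref{lem:low}(a), in
which $Q$ is empty. Assume that $\lambda=\ell_m$.

\smallskip\noindent\textbf{Case 1 ($\mu\geq n$):}
We use the lottery of Lemma~\ref{lem:orders}. If $\mu>n$, it has at most $n$
orders. If $\mu=n$, it has $D(n+1,n)$ orders. This is at most $n$, as is seen
by taking $n$ orders with distinct initial elements and with the remaining
element second in all of them.

\smallskip\noindent\textbf{Case 2 ($\mu\leq n-1$):}
We prove $(\dagger)$. By Lemma~\ref{lem:basic}(a), we may assume that $x$ is
last on $i$'s ballot. By Lemma~\ref{lem:basic}(b), there is an $x$-profile with
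at most $n-1$ winners. Choose $n$ outcomes that nobody ranks last in this
profile. Their totals are all at least $\lambda$, and at least one is greater.
Each voter gives them a combined penalty of at most
$\sigma=\ell_n+\dots+\ell_{2n-1}$. Hence $\sigma>\lambda$.

Suppose first that $\ell_{n-1}=0$ and that $y$ has own penalty $0$. At least
$n-1$ outcomes have own penalty $0$, and at most $n-2$ of them are winners in
the profile above. By Lemma~\ref{lem:basic}(a), we can arrange that $y$ is one
of those that are not.

Otherwise, let $y_1,\dots,y_{n-1}$ be the first $n-1$ outcomes on $i$'s ballot,
and let $Q$ be the next $n$. Let the $h$th other voter rank $x$ first, $y_h$
last and $y_{h+1}$ in position $n-1$, with indices modulo $n-1$. She puts $Q$
in positions $n,\dots,2n-1$, shifted cyclically by $h$ places relative to $i$'s
ballot. Then $x$ has total $\lambda$, and every member of $Q$ has total
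$\sigma>\lambda$. The total of $y_h$ is at least $\lambda+\ell_{n-1}$ plus its
own penalty. So $x$ is a winner and $y$ is not. \qed
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:ccum}}
\begin{proof}
Let $k$ voters remain, and consider each order on the list in turn. We may
assume that all $k$ voters rank $o$ first, which fixes its total. Every other
outcome must reach at least this total, and must exceed it if it precedes $o$
in the order. We seek to give each of these outcomes a multiset of $k$ penalty
values that meets its requirement. Overall, each value must be used $k$ times
for every position in $\{2,\dots,m\}$ that carries it.

A dynamic program decides whether this is possible. It processes the outcomes
one at a time and records how often each value has been used. There are at most
$(km+1)^5$ states per step and at most $(k+1)^5$ multisets per outcome.

Any $k$ successful ballots with $o$ first give such an assignment. Conversely,
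given an assignment, distribute the uses of each value evenly among the
positions that carry it. This produces a $k$-regular bipartite multigraph
between $O\setminus\{o\}$ and $\{2,\dots,m\}$. By K\H{o}nig's theorem it splits
into $k$ perfect matchings, and these give the required ballots. \qed
\end{proof}

\end{document}
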